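# Polynomial-Time Interpolation of Depth-3 Arithmetic Circuits over Every Finite Field

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how to recover an $n$-variate polynomial $f$ from oracle access, when $f$ has a depth-3 circuit of degree $d$ over a finite field $\mathbb F$. For every constant $k$, and in every characteristic, we give randomized algorithms that run in time $\mathrm{poly}(n,d,\log|\mathbb F|)$ and achieve the following.

1. **General case.** If the circuit has $k$ multiplication gates, we output an algebraic branching program for $f$. It suffices that the gates have transcendence degree at most $k$, whatever their number.
2. **High rank case.** If there are $k$ gates, and every two of them form a circuit of rank $\Omega(k^3\log d)$, we output the circuit itself.
3. **Two gates.** If there are two gates, we output a depth-3 circuit of polynomial size, with no assumption on the rank.

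The best previous worst-case algorithms over finite fields took quasi-polynomial time, already for two gates. Our main tool is a structural fact: the derivatives of $f$ in a few random directions are spanned by derivatives that vanish on subspaces of constant codimension.

## 1 Introduction

In the interpolation (or reconstruction) problem, an algorithm may evaluate an unknown polynomial $f$ at points of its choice, and must produce a small circuit for $f$. This paper concerns sums of $k$ products of linear functions, known as $\Sigma\Pi\Sigma(k)$ circuits. Shpilka [Shp09] interpolated $\Sigma\Pi\Sigma(2)$ circuits over a finite field in time quasi-polynomial in $n$, $d$ and $|\mathbb F|$. We obtain time polynomial in $n$, $d$ and $\log|\mathbb F|$, for every constant $k$.

### 1.1 Interpolation of depth-3 circuits

The algorithm of [Shp09, Theorem 2] returns the two gates when the rank is $\Omega(\log^2d)$. Otherwise it returns a representation of quasi-polynomial size. Karnin and Shpilka [KS09] treated every constant $k$, deterministically, in time quasi-polynomial in $d$ and $|\mathbb F|$ (see [PSV24] for a correction).

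Sinha gave a polynomial-time algorithm for two gates over the reals, for rank above a constant [Sin16]. He later treated finite fields [Sin22]. There he recovers the two gates in polynomial time when the rank is $\Omega(\log^3d)$. For smaller rank $\rho\ge5$ he takes time $(nd^{\log^3d}\log|\mathbb F|)^{O(1)}$ and outputs up to $d^\rho$ gates.

Saraf and Shringi [SS25] handled three gates over $\mathbb R$ and $\mathbb C$ in quasi-polynomial time. Saraf, Shringi and Varadarajan [SSV25] extended this to every constant $k$ and to finite fields of large characteristic. Their algorithm also takes quasi-polynomial time, and it outputs a generalized depth-3 circuit.

Polynomial time is known under further restrictions, such as multilinearity [BSV21] or non-degeneracy [KS19]. Circuits whose gates have bounded transcendence degree were studied by Agrawal, Saha, Saptharishi and Saxena [ASSS16], who constructed hitting sets for them. We know of no earlier interpolation algorithm for that class.

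### 1.2 Some definitions and statement of our results

A depth-3 circuit of degree $d$ is an expression
$$f=M_1+\dots+M_s,$$
where each gate $M_i$ is a nonzero product of at most $d$ affine functions. Its *transcendence degree* is that of $\mathbb F(M_1,\dots,M_s)$ over $\mathbb F$, which is at most $s$.

The *distance* $\Delta(M,M')$ is the dimension of the span of the linear factors that have different multiplicities in $M$ and $M'$. This is the rank of the circuit $M+M'$ in the sense of [Shp09].

An *algebraic branching program* (ABP) is an acyclic graph with affine functions on its edges. It computes the sum, over all source-to-sink paths, of the product of the labels. An ABP converts to an arithmetic circuit of polynomially related size.

In the following theorems $k$ is a constant, $d\ge2$, and $\mathbb F$ is any finite field. Each algorithm receives $n,d,k$ and an oracle for $f$. It runs in time $\mathrm{poly}(n,d,\log|\mathbb F|)$ and succeeds with probability $1-o(1)$. As in [Shp09, Sin22], if $\mathbb F$ is small then queries may come from an extension of size $\mathrm{poly}(n,d)$.

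**Theorem 1.** *If $f$ has a depth-3 circuit of degree $d$ and transcendence degree at most $k$, then an ABP for $f$ over $\mathbb F$, of size $\mathrm{poly}(n,d)$, can be found in randomized polynomial time.*

**Theorem 2.** *There is an absolute constant $C$ for which the following holds. Let $f=M_1+\dots+M_k$ be a circuit of degree $d$ with $\Delta(M_i,M_j)\ge Ck^3\log d$ for all $i\ne j$. Then it is the only circuit for $f$ of degree $d$ with at most $k$ gates, and it can be found in randomized polynomial time.*

**Theorem 3.** *If $f$ has a $\Sigma\Pi\Sigma(2)$ circuit of degree $d$, then a depth-3 circuit for $f$ of size $\mathrm{poly}(n,d)$ can be found in randomized polynomial time. Its coefficients lie in an extension of degree $O(d)$ of the field used for queries.*

For $k=2$, Theorem 2 lowers the thresholds $\log^2d$ of [Shp09] and $\log^3d$ of [Sin22] to $\log d$. This order is optimal for uniqueness. Over $\mathbb F_4$, let $Q(x)=\prod_v(x+v)$, where $v$ ranges over the $\mathbb F_2$-span of $\log_2d$ further variables. Then $Q$ is additive in $x$. For $\theta\notin\mathbb F_2$ we get two different circuits of rank $\log_2d+2$:
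$$Q(x)+\theta Q(y)=Q(x+y)+(\theta+1)Q(y).$$

The exponents in our running times depend on $k$, and we have not optimized them. When $k\ge3$ and some gates are close, we output an ABP, which is less structured than the output of [KS09, SSV25]. We leave open whether a depth-3 circuit can be found in polynomial time in that case.

### 1.3 Our techniques

We follow the scheme of [Shp09]: restrict to a random subspace, solve the problem there, and lift. Our subspaces have constant dimension. The circuit need not be unique on them, so we lift other objects.

For Theorem 1, write $f=\sum_\beta x^\beta f_\beta(y)$, where $x$ consists of constantly many variables. Suppose that a derivative of order $e$ in $x$ vanishes on a subspace $x=\Lambda y$. This gives a linear equation in the $f_\beta$ with $|\beta|\ge e$, in which those with $|\beta|=e$ have constant coefficients. By counting zeros on a curve, we show that there are enough such equations to form a block triangular system. Back substitution in this system is an ABP.

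Subspaces on which $f$ itself vanishes are central to [Sin22, SS25, SSV25]. Keeping track of multiplicities along subspaces goes back to Kayal and Saxena [KS07]. Our use of a curve is modeled on the valuative criterion for integral closure.

To find the equations, we prove that every solution on a random subspace of constant dimension extends to the whole space. The proof adapts a stabilization argument for generic sequences that is familiar in model theory. A related statement for cubics of slice rank two appears in [FGOV25].

For Theorem 2, the same search procedure finds subspaces modulo which a single gate is visible. Isolating a gate and gluing its projections are ideas of [Shp09, KS09]. What is new is that we find the subspaces in polynomial time. Theorem 3 combines Sinha's list of vanishing subspaces with Hermite interpolation.

### 1.4 Organization

Section 2 collects known tools, and Section 3 gives the search procedure. Sections 4, 5 and 6 prove Theorems 1, 2 and 3, respectively.

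## 2 Preliminaries

Implicit constants may depend on $k$. We add dummy variables so that $n$ exceeds a suitable constant. We also extend the field so that $|\mathbb F|$ exceeds a suitable power of $nd$. Let $K$ be the algebraic closure of $\mathbb F$.

Random scalars are uniform in $\mathbb F$. "W.h.p." means with failure probability at most $(nd)^{O(1)}/|\mathbb F|$. We use only $(nd)^{O(1)}$ such events, so they all hold with probability $1-o(1)$. In particular, we test identities by random evaluation.

We replace $f$ by its homogenization $x_0^df(x/x_0)$, whose values at $x_0=0$ are obtained by univariate interpolation. Every gate is then a product of exactly $d$ linear forms. Distances do not decrease, and the transcendence degree grows by at most one. At the end we set $x_0=1$.

A form *splits* if it is a scalar, possibly zero, times a product of linear forms over an algebraically closed field. We write $[z^\alpha]g$ for the coefficient of $z^\alpha$ in $g$. The linear factors over $\mathbb F$ of a black-box polynomial, with their multiplicities, can be found in randomized polynomial time [KT90].

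### 2.1 Formulas with few variables

**Theorem 4** ([Hei83, FGM90]). *Consider a prenex first-order formula with $O(1)$ variables, built from $d^{O(1)}$ polynomial equations of degree $d^{O(1)}$ over a field $E$. Over algebraically closed fields containing $E$, it is equivalent to a quantifier-free formula in $d^{O(1)}$ polynomials of degree $d^{O(1)}$ over $E$. That formula can be computed with $d^{O(1)}$ field operations.*

We call such formulas *small*. Projecting to the coordinate axes shows that a finite set defined by a small formula has $d^{O(1)}$ points.

Over a finite field, a solution of a satisfiable small formula can be found in randomized polynomial time, in an extension of degree $d^{O(1)}$. Indeed, the projection to the first coordinate is finite or cofinite. We choose a point in it by univariate factoring or by trial, substitute it, and continue.

### 2.2 Identically zero depth-3 circuits

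**Theorem 5** ([SS13, Theorem 5]). *Over any field, suppose that $j$ products of $d$ linear forms sum to zero, have no common factor, and have no vanishing proper subsum. Then their factors span a space of dimension less than $3j^2\log_2(2d)$.*

Put $\lambda=\lceil\log_2(2d)\rceil$. Dividing by the common factor gives the following.

**Corollary 6.** *In a minimal vanishing sum of at most $2k$ products of linear forms, of equal degree at most $d$, every two terms have distance less than $12k^2\lambda$.*

## 3 Finding subspaces

Fix a constant $r$. Let $f(x,y)$ be any form of degree $d$ over $\mathbb F$, given by an oracle, with $x\in K^r$ and $y\in K^m$. For an $r\times r$ matrix $P$, define forms $f_{P,\alpha}$ by
$$f(x+Pz,y)=\sum_\alpha z^\alpha f_{P,\alpha}(x,y).$$

A *search problem* consists of two sets $\mathcal A,\mathcal B$ of exponents of total degree at most $d$, with $|\mathcal B|\le1$, and an oracle for a polynomial $\psi(P,x,y)$ over $\mathbb F$ of degree $O(d)$.

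A linear subspace $Y$ is *admissible* for $P$ if $f_{P,\alpha}$ vanishes on $Y$ for all $\alpha\in\mathcal A$, and splits on $Y$ for $\alpha\in\mathcal B$. A *solution* is a pair of matrices $(P,\Lambda)$ over $K$ such that the graph $\{(\Lambda y,y)\}$ is admissible for $P$, and $\psi(P,\cdot)$ is not identically zero on it.

**Theorem 7.** *A randomized polynomial-time algorithm, querying only points over $\mathbb F$, w.h.p. either finds a solution over an extension of degree $d^{O(1)}$ or correctly reports that none exists.*

We use three properties of admissibility.

- **(A1)** A subspace is admissible if and only if the span of every triple of its points is admissible. For the splitting condition, this holds by Bertini's theorem: an irreducible form of degree above one stays irreducible on a generic three-dimensional subspace.
- **(A2)** For each $j$, the $j$-tuples with admissible span form a Zariski closed set, defined over the algebraic closure of $K(P)$. Indeed, the split forms are the cone over the image of a product of projective spaces.
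- **(A3)** If $j=O(1)$ and $y$ is confined to the span of $O(1)$ given vectors, then admissibility of the span of $j$ points is a small formula in $P$ and the points. Indeed, a nonzero form splits exactly when each of its zeros lies on a hyperplane on which it vanishes.

We first show that low dimensional admissible subspaces extend. We then show how to choose an extension consistently.

### 3.1 Existence of lifts

A subspace *lies over* $u=(u_1,\dots,u_j)$ if its projection to the $y$-coordinates is $\mathrm{span}(u)$. It is then spanned by vectors $(a_i,u_i)$ and $r$ vectors $(v_i,0)$. For bounded $j$ it is therefore described by $O(1)$ scalars. A subspace is *full* if it projects onto the whole $y$-space.

Put $c=3(r+1)^2$. Let $\Omega\supset K$ be algebraically closed and of infinite transcendence degree.

**Lemma 8.** *Let $u_1,\dots,u_j\in\Omega^m$, with $c\le j\le m$, have coordinates that are algebraically independent over $K$. Let $E\subset\Omega$ be an algebraically closed extension of $K$ of transcendence degree at most $r^2$. Let $Z\subseteq(\Omega^{r+m})^3$ be a closed set defined over $E$. If $L$ lies over $u$ and $L^3\subseteq Z$, then there is a full subspace $Y\supseteq L$ with $Y^3\subseteq Z$.*

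*Proof.* Choose independent generic points $q_1,\dots,q_j$ of $L$, over a field that contains $E$ and $u$ and defines $L$. Their projections $y_1,\dots,y_j$ are obtained from $u$ by a generic $j\times j$ matrix. Hence the $jm$ coordinates of the $y_i$ are algebraically independent over $K$.

Let $E_s$ be the algebraic closure of $E(q_1,\dots,q_s)$. Let $Y_s$ be the smallest closed set defined over $E_s$ that contains $L$. It is irreducible, and every $q_i$ with $i>s$ is a generic point of it over $E_s$. Also $Y_0\supseteq Y_1\supseteq\cdots$.

We claim that $Y_s$ projects dominantly to $\Omega^m$ for all $s\le2r+2$. Otherwise each $y_i$ with $i>s$ has transcendence degree at most $m-1$ over $E_s$, and so
$$jm\le r^2+s(m+r)+(j-s)(m-1).$$
This gives $j\le r^2+s(r+1)<c$, a contradiction.

Thus the $2r+3$ sets $Y_0,\dots,Y_{2r+2}$ have dimensions between $m$ and $m+r$. Three consecutive ones must coincide, say $Y=Y_s=Y_{s+1}=Y_{s+2}$. Then $(q_{s+1},q_{s+2},q_{s+3})$ is a generic point of $Y^3$ over $E_s$. It lies in $Z$, so $Y^3\subseteq Z$.

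Every linear combination of $q_{s+1}$ and $q_{s+2}$ lies in $L\subseteq Y$. Having all linear combinations in $Y$ is a closed condition over $E_s$, so every pair in $Y^2$ satisfies it. Hence $Y$ is a linear subspace, and it is full by the claim. ∎

Call a tuple $u$ of vectors in $\mathbb F^m$ *good* if the following holds over $K$: for every $P$, every admissible subspace lying over $u$ is contained in a full admissible subspace.

**Lemma 9.** *A random tuple of length $c$, $c+1$ or $c+2$ is good w.h.p.*

*Proof.* Let $u'$ consist of $c$ vectors with algebraically independent coordinates. Let $\Theta(u,u')$ state that for every $P$, every admissible subspace lying over $u$ is contained in one lying over $(u,u')$. By (A1), (A2) and Lemma 8, it is true over $\Omega$ when all the coordinates of $(u,u')$ are algebraically independent.

Replace the coordinates of $u$ by random elements of $\mathbb F$, one at a time. At each step, $\Theta$ is a small formula in the coordinate being replaced. It holds at a value transcendental over the other coordinates. By Theorem 4 it therefore fails at only $d^{O(1)}$ values. So w.h.p. $\Theta(u,u')$ still holds at the end.

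Now let $P$ and an admissible $L$ lying over $u$ be defined over $K$. By (A2), the triples $q$ for which $L+\mathrm{span}(q)$ is admissible form a closed set $Z$ defined over $K$. By $\Theta$, some subspace $L'$ lying over $u'$ has $(L')^3\subseteq Z$. Lemma 8 gives a full $Y$ with $Y^3\subseteq Z$, and then $L+Y$ is admissible by (A1).

In particular, $L+\mathrm{graph}(\Lambda)$ is admissible for some $\Lambda$ over $\Omega$. This is a closed condition on $\Lambda$ over $K$. By the Nullstellensatz it has a solution over $K$. ∎

### 3.2 The search algorithm

**Algorithm 1: Finding a solution**

1. Pick a random tuple $u$ of length $c$. Find $P$ and an admissible $L$ lying over $u$ on which $\psi(P,\cdot)\not\equiv0$, with $\dim L$ as large as possible. If there is no such pair, report that there is no solution.
2. Put $V=\{x:(x,0)\in L\}$, and choose a complement $V'$ of $V$ in $K^r$.
3. Pick a random $u^*\in\mathbb F^m$. Find $a^*\in V'$ such that $L^*=L+K(a^*,u^*)$ is admissible.
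4. Pick a random basis $b_1,\dots,b_m$ of $\mathbb F^m$. For each $i$, find $a_i\in V'$ such that $L^*+K(a_i,b_i)$ is admissible.
5. Output $P$ and the map $\Lambda b_i=a_i+v_i$, where each $v_i$ is a random $\mathbb F$-combination of a basis of $V$.

*Proof of Theorem 7.* By Lemma 9 we may assume that $u$, $(u,u^*)$ and all the tuples $(u,u^*,b_i)$ are good. If a solution exists, then w.h.p. $\psi$ is nonzero on the part of its graph lying over $u$, so Step 1 finds a pair. We show that whenever Step 1 finds a pair, the output is w.h.p. a solution.

Let $\mathcal Y$ be the set of full admissible subspaces containing $L$. It is nonempty because $u$ is good. By the maximality of $L$, the part of any $Y\in\mathcal Y$ lying over $u$ equals $L$. Hence $Y$ is the sum of $V\times0$ and the graph of a unique linear map $\Lambda_Y:K^m\to V'$.

We claim that $|\mathcal Y|\le d^{O(1)}$. Let $\Gamma$ be the closed cone of points $q$ for which $L+Kq$ is admissible. By maximality, $\Gamma$ meets $V'\times0$ only in zero. For fixed $y$, the projective set
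$$\{[x:t]:x\in V',\ (x,ty)\in\Gamma\}$$
therefore misses the hyperplane $t=0$, so it is finite. Its affine part is defined by a small formula, and so has $d^{O(1)}$ points. These include all the values $\Lambda_Yy$. Any finitely many distinct linear maps take distinct values at some $y$, and the claim follows.

The vector $u^*$ is independent of $\mathcal Y$, so w.h.p. the values $\Lambda_Yu^*$ are distinct. Since $(u,u^*)$ is good, $L^*$ then lies in exactly one $Y\in\mathcal Y$. Since $(u,u^*,b_i)$ is good, the only possible choice in Step 4 is $a_i=\Lambda_Yb_i$.

The output graph thus lies in $Y$ and is admissible. As the $v_i$ range over $V$, these graphs cover a dense subset of $Y$, and $\psi(P,\cdot)$ is nonzero on $Y$. So it is w.h.p. nonzero on the output graph.

Each step solves small formulas. Their coefficients come from interpolating $f$ and $\psi$ on subspaces of constant dimension defined over $\mathbb F$. Steps 1–3 need an extension of degree $d^{O(1)}$. Each $a_i$ is unique, hence Galois invariant, and so lies in that same extension. ∎

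## 4 General circuits

In this section we prove Theorem 1. Put $r=k+2$, so that the homogenized gates have transcendence degree at most $r-1$. We first bound the number of gates. We then prove that enough equations exist, and finally collect them into an ABP.

### 4.1 Preprocessing step

We may assume that $M_1,\dots,M_s$ are linearly independent, by rewriting $f$ in a basis chosen among them. The next lemma is a version of the variable reduction in [BMS13].

**Lemma 10.** *The number of gates satisfies $s\le(d+1)^{r-1}$.*

*Proof.* Extend a transcendence basis of $\mathbb F(M_1,\dots,M_s)$ to one of the whole rational function field, by adding a set $X$ of variables. At most $r-1$ variables lie outside $X$. Since $X$ is algebraically independent over $\mathbb F(M_1,\dots,M_s)$, the gates remain linearly independent over $\mathbb F(X)$. Over that field they are polynomials of degree at most $d$ in at most $r-1$ variables. ∎

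Apply a random invertible change of coordinates. Call the first $r$ variables $x$ and the others $y$. Write $\bar g(x)=g(x,0)$. The circuit has $d^{O(1)}$ linear factors, so w.h.p. the following holds.

$(*)$ If $\ell_1,\dots,\ell_j$ are linearly independent factors of the gates and $j\le r$, then $\bar\ell_1,\dots,\bar\ell_j$ are linearly independent.

### 4.2 Derivatives that vanish on subspaces

**Lemma 11.** *Assume $(*)$. For every nonzero form $g(x)$ of degree $e<d$, there are matrices $P,\Lambda$ and an exponent $\alpha$ with $|\alpha|=e$ such that*
$$[z^\alpha]\,g(Pz)\ne0\qquad\text{and}\qquad[z^\alpha]\,f(Pz+\Lambda y,y)\equiv0.$$

*Proof.* Restriction does not increase transcendence degree, and $\bar M_1$ is transcendental over the rational functions that are homogeneous of degree zero. Hence the ratios $\bar M_i/\bar M_1$ have transcendence degree at most $r-2$.

Consider the map given by these ratios on the open subset of $\mathbb P^{r-1}$ where $g\prod_i\bar M_i\ne0$. Its nonempty fibers have positive dimension. Choose an irreducible curve in a fiber, and let $\mathcal C$ be its smooth projective model.

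On $\mathcal C$ the forms $\bar M_i$ are nonzero multiples of one another, so they have the same divisor of zeros. This divisor has degree $\delta d$, where $\delta>0$ is the degree of the curve. The divisor of $g$ has the smaller degree $\delta e$. Hence at some point of $\mathcal C$ the orders of vanishing satisfy
$$\operatorname{ord}g<\omega:=\operatorname{ord}\bar M_1=\dots=\operatorname{ord}\bar M_s.$$

Go through the factors $\ell$ of the gates that have $\operatorname{ord}\bar\ell>0$, from the largest order to the smallest. Keep $\ell$ if $\bar\ell$ is independent of the restrictions of the forms already kept. This yields $\ell_1,\dots,\ell_j$. Their restrictions have a common projective zero, so $j\le r-1$.

Add forms $\ell_{j+1},\dots,\ell_r$ so that $\bar\ell_1,\dots,\bar\ell_r$ is a basis. Solving the equations $z_i=\ell_i(x,y)$ gives $x=Pz+\Lambda y$. Give $z_i$ the weight $w_i=\operatorname{ord}\bar\ell_i$ for $i\le j$. Give the remaining $z_i$, and all the $y$-variables, weight zero.

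Let $\ell$ be a factor with $\operatorname{ord}\bar\ell=w>0$. By construction, $\bar\ell$ lies in the span of the $\bar\ell_i$ with $w_i\ge w$. This dependence involves at most $r$ factors. By $(*)$, $\ell$ itself lies in the span of the corresponding $z_i$. Multiplying over the factors, every monomial of every gate has weight at least $\omega$. The same is then true of $f$.

On the other hand, write $g(Pz)=\sum_\alpha c_\alpha z^\alpha$, so that $g=\sum_\alpha c_\alpha\prod_i\bar\ell_i^{\,\alpha_i}$. The order of each product is at least the weight of $z^\alpha$. Since $\operatorname{ord}g<\omega$, some $z^\alpha$ with $c_\alpha\ne0$ has weight less than $\omega$. This $\alpha$ has both required properties. ∎

### 4.3 Proof of Theorem 1

Write $f=\sum_{|\beta|\le d}x^\beta f_\beta(y)$. The second condition of Lemma 11 says that
$$\sum_{|\beta|\ge e}c_\beta(y)f_\beta(y)=0,\qquad\text{where}\quad c_\beta=[z^\alpha](Pz+\Lambda y)^\beta. \tag{1}$$
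The $c_\beta$ with $|\beta|=e$ are constants, and we call their vector the *head* of the equation. The first condition says that the head is not orthogonal to the coefficient vector of $g$.

**Algorithm 2: General circuits**

1. Interpolate $f(x,0)$. This gives the constants $f_\beta$ with $|\beta|=d$.
2. For each $e<d$, start with no equations, and repeat the following until the heads have full rank.
   - Choose a nonzero form $g\in\mathbb F[x]$ of degree $e$ that is orthogonal to all the current heads.
   - For each $\alpha$ with $|\alpha|=e$, run Algorithm 1 with $\mathcal A=\{\alpha\}$, $\mathcal B=\emptyset$ and $\psi=[z^\alpha]g(Pz)$. Take any solution $(P,\Lambda)$, and let $E$ be its field.
   - Choose an $\mathbb F$-linear map $\tau:E\to\mathbb F$ with $\tau(\psi(P))\ne0$. Apply $\tau$ coefficientwise to (1), and record the resulting equation.
3. Solve for the $f_\beta$ in order of decreasing $|\beta|$, and output $\sum_\beta x^\beta f_\beta$.

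By Lemma 11 and Theorem 7, every iteration finds a solution. The recorded equation is valid because the $f_\beta$ are defined over $\mathbb F$. Its head is not orthogonal to $g$, so the rank increases. There are thus at most $(d+1)^r$ iterations in total.

Each $c_\beta$ is a polynomial of degree at most $d$ in the $r$ entries of $\Lambda y$. It therefore has an ABP over $E$ with $d^{O(1)}$ edges. Replacing each scalar by its multiplication matrix over $\mathbb F$ gives such an ABP for $\tau(c_\beta)$. Inverting the matrix of heads, we obtain for $|\beta|<d$
$$f_\beta=\sum_{|\gamma|>|\beta|}R_{\beta\gamma}(y)\,f_\gamma,$$
where each $R_{\beta\gamma}$ has an explicit ABP with $d^{O(1)}$ edges.

Create one vertex for every $\beta$. Join the source to each $\beta$ with $|\beta|=d$ by the constant $f_\beta$. Join $\gamma$ to $\beta$ by the ABP for $R_{\beta\gamma}$. Join each $\beta$ to the sink by a path computing $x^\beta$. The resulting ABP computes $f$.

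Finally, undo the change of coordinates. If the field was extended in Section 2, multiplication matrices again give an ABP over the original field. ∎

## 5 Interpolation for the high rank case

In this section we prove Theorem 2. The case $k=1$ is factoring, so let $k\ge2$. We find logarithmically many independent spaces of linear forms, most of which reveal a projection of some gate. We then glue the projections of one gate and subtract it. Set
$$t=\lambda+2,\qquad b=k^2\lambda,\qquad J=b+kt,\qquad R=12k^2\lambda+3k+k(b+J).$$
Choose $C$ so that all the distances $\Delta(M_i,M_j)$ exceed $2k\lambda+2R$.

Let $W$ be a space of linear forms over $K$, and let $M$ be a gate. We write $M^W$ for the product, modulo $W$, of the factors of $M$ that lie outside $W$. It is defined up to a scalar.

A form or a space is *rational* if it is defined over $\mathbb F$. We write $W^0$ for the span of the rational forms in $W$. A family of spaces is *independent* if their sum is direct.

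### 5.1 Restrictions that preserve distance

The following standard fact replaces the bound on locally decodable codes used in [Shp09].

**Lemma 12.** *Let $X$ be a finite nonempty subset of a coset of $U_1\oplus\dots\oplus U_j$. Suppose that for every $p\in X$ and every $i$, the coset $p+U_i$ contains another point of $X$. Then $|X|\ge2^j$.*

*Proof.* The set $X$ meets at least two cosets of $U_1\oplus\dots\oplus U_{j-1}$. Apply induction in each of them. ∎

Call a rational space $U$ of dimension at most $k$ *bad* if $\Delta(M_i^U,M_j^U)\le R$ for some $i\ne j$. The zero space is not bad.

**Lemma 13.** *An independent family of bad spaces has fewer than $b$ members.*

*Proof.* Otherwise there are $2\lambda$ independent spaces $U_i$ that are bad for the same two gates $M,M'$. Let $V$ be their sum. Let $\mu(\ell)$ be the multiplicity of $\ell$ in $M$ minus its multiplicity in $M'$. For each $i$ there is a space $N_i\supseteq U_i$, with $\dim(N_i/U_i)\le R$, such that
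$$\sum_{w\in U_i}\mu(\ell+w)=0\qquad\text{for all }\ell\notin N_i. \tag{2}$$

Since $\dim V\le2k\lambda$, there are more than $2R$ forms in the support of $\mu$ that are independent modulo $V$. Each space $N_i+V$ contains at most $R$ of them. So for one of these forms, say $\ell$, the set $I=\{i:\ell\notin N_i+V\}$ has more than $\lambda$ elements.

By (2), the support of $\mu$ in $\ell+\bigoplus_{i\in I}U_i$ satisfies Lemma 12. It therefore has more than $2d$ points. These are pairwise non-proportional because $\ell\notin V$. But $MM'$ has only $2d$ factors. ∎

Let $B$ be the sum of a maximal independent family of bad spaces. Then $\dim B\le kb$, and every bad space meets $B$ nontrivially.

Algorithm 1 may return spaces that are not rational. The next lemma compares them with their rational parts.

**Lemma 14.** *If $\dim W\le k$ and $W^0$ is not bad, then $\Delta(M_i^W,M_j^W)>12k^2\lambda$ for all $i\ne j$.*

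*Proof.* Consider the span of all the intersections $W\cap\mathrm{span}(\ell,\ell')$ with $\ell,\ell'$ rational. It has a basis of at most $k$ vectors taken from these intersections. Hence it lies in a rational space $H$ of dimension at most $2k$. Note that $W^0\subseteq H$.

Let $\ell\notin H$ and $\ell'$ be rational, and suppose that $w=\ell'-\theta\ell$ lies in $W$. If $w\ne0$, then $w$ spans the rational space $H\cap\mathrm{span}(\ell,\ell')$. In either case $w\in W^0$. It follows that $\ell$ has the same multiplicity in $M_i^W$ as in $M_i^{W^0}$, for every $i$.

So a factor whose multiplicities differ modulo $W^0$ either lies in $H$ or has different multiplicities modulo $W$. This gives
$$R<\Delta(M_i^{W^0},M_j^{W^0})\le\Delta(M_i^W,M_j^W)+3k.\qquad∎$$

### 5.2 Isolating a gate

A *flag* is a sequence of independent linear forms $z_1,\dots,z_j$. Put $W_i=\mathrm{span}(z_1,\dots,z_i)$ and $W=W_j$. Complete the flag to a coordinate system, and expand a nonzero polynomial $g$ in $z$. Let $\exp(g)$ be the lexicographically least exponent that occurs, and let $\mathrm{lc}(g)$ be its coefficient.

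On products, exponents add and these coefficients multiply. So for a gate $M$, the $i$-th entry of $\exp(M)$ counts its factors in $W_i\setminus W_{i-1}$. Moreover, $\mathrm{lc}(M)$ is a nonzero multiple of $M^W$.

The flag *isolates* $M_i$ if $\exp(M_i)$ is strictly less than the exponent of every other gate. In that case $\mathrm{lc}(f)=\mathrm{lc}(M_i)$.

**Lemma 15.**

(a) *For every rational space $N$ of dimension at most $kJ$, some rational flag of length $k$ with $W\cap N=0$ isolates a gate.*

(b) *If a flag has length at most $k$, the space $W^0$ is not bad, and $\mathrm{lc}(f)$ splits, then the flag isolates a gate.*

*Proof.* (a) We build the flag one form at a time, keeping $W_i\cap(B+N)=0$. Suppose that two gates $M,M'$ tie for the least exponent with respect to $z_1,\dots,z_i$. The space $W_i$ is not bad, so
$$\Delta(M^{W_i},M'^{W_i})>R\ge\dim(B+N).$$
Hence some factor outside $B+N+W_i$ has different multiplicities in these two products. Taking it as $z_{i+1}$ strictly shrinks the set of tied gates. Once a single gate remains, continue with arbitrary rational forms outside $B+N+W_i$.

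(b) Let $I$ index the gates of least exponent. By Lemma 14 and Corollary 6, no minimal vanishing sum of at most $2k$ products contains two of the $\mathrm{lc}(M_i)$ with $i\in I$. So $\sum_{i\in I}\mathrm{lc}(M_i)$ is nonzero, and it equals $\mathrm{lc}(f)$.

Partition the identity $\sum_{i\in I}\mathrm{lc}(M_i)-\mathrm{lc}(f)=0$ into minimal vanishing subsums. Every part has at least two terms, and at most one of them is an $\mathrm{lc}(M_i)$. Thus $|I|=1$. ∎

A flag can be *made rational* as follows. Compute the chain $0\subseteq W_1^0\subseteq\dots\subseteq W_j^0$ by linear algebra over $\mathbb F$. Delete repetitions, and fill the gaps with random rational spaces.

W.h.p. an inserted space contains no factor of a gate beyond those in the preceding $W_i^0$. The exponents of the gates then change only by inserting and deleting entries that are zero for all gates. So an isolated gate remains isolated.

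### 5.3 Gluing the projections

The next lemma adapts [Shp09, Algorithm 5]; see also [KS09].

**Lemma 16.** *Let $M$ be a product of at most $d$ rational linear forms, and let $U_1,\dots,U_t$ be independent rational spaces. Given the factors of $M^{U_1},\dots,M^{U_t}$, we can find $M$ up to a scalar in polynomial time.*

*Proof.* Suppose that $M^{U_1}$ is not constant, and work modulo $U_1$. We claim that it has a factor $p$, with an index $i>1$, such that $p\notin U_i$ and every factor proportional to $p$ modulo $U_i$ is proportional to $p$.

Take any factor $p_0$. By omitting one index from $\{2,\dots,t\}$, we get a set $I$ of size $\lambda$ with $p_0\notin\bigoplus_{i\in I}U_i$. The coset $p_0+\bigoplus_{i\in I}U_i$ contains at most $d<2^\lambda$ forms that divide $M^{U_1}$. So the hypothesis of Lemma 12 fails for this set, which proves the claim. We find $p$ and $i$ by trying all pairs.

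Choose a factor $p'$ of $M^{U_i}$, scaled to agree with $p$ modulo $U_1+U_i$. The factor of $M$ that gives rise to $p$ provides one. Any such $p'$ is the image of a factor $\ell$ of $M$, and the choice of $p$ forces $\ell\equiv p$ modulo $U_1$. Since $U_1\cap U_i=0$, the two images determine $\ell$.

Remove $\ell$ from all the projections and repeat. When $M^{U_1}$ becomes constant, the remaining factors lie in $U_1$. They can be read from $M^{U_2}$, since $U_1\cap U_2=0$. ∎

### 5.4 Completing the proof of Theorem 2

**Algorithm 3: Circuits of high rank**

1. Set $N=0$, and perform $J$ rounds as follows.
   - Choose coordinates $(x,y)$ whose first $r=k$ coordinate vectors are random in the common kernel of $N$.
   - For each $\alpha$ with $|\alpha|\le d$, run Algorithm 1 with $\mathcal A=\{\beta:\beta<_{\rm lex}\alpha,\ |\beta|\le d\}$, $\mathcal B=\{\alpha\}$ and $\psi=\det(P)f_{P,\alpha}$.
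   - Take any solution, and make the flag $z=P^{-1}(x-\Lambda y)$ rational. Record its span $U$ and the linear factors of the resulting $\mathrm{lc}(f)$. Replace $N$ by $N+U$.
2. For every set of $t$ rounds, try to glue the recorded factors into a product $M$ of degree $d$. Scale $M$ so that $\mathrm{lc}(M)=\mathrm{lc}(f)$ in the first of these rounds.
3. For every candidate $M$, run the algorithm for $k-1$ gates on $f-M$, stopping it if it exceeds its time bound. Output a resulting circuit that passes an identity test against $f$.

The solutions in Step 1 are exactly the flags of the form $P^{-1}(x-\Lambda y)$ for which $\exp(f)=\alpha$ and $\mathrm{lc}(f)$ splits. The forms given by Lemma 15(a) are independent on the common kernel of $N$. W.h.p. they are also independent on the $k$ random vectors, so a solution exists.

The forms in $N$ do not involve $x$. Hence every solution has $W\cap N=0$, and the recorded spaces are independent. By Lemma 13, fewer than $b$ of them are bad. By Lemma 15(b), every other round isolates a gate. Some gate is therefore isolated in at least $t$ rounds, and by Lemma 16 it is one of the candidates. The recursive call for this candidate succeeds by induction on $k$.

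An oracle for $\mathrm{lc}(f)$ is obtained by interpolation in at most $k$ variables. There are at most $2^J=d^{O(1)}$ candidates, and the recursion has depth $k$. So the running time is polynomial.

For uniqueness, subtract any other circuit for $f$ with at most $k$ gates, and partition the identity into minimal vanishing subsums. By Corollary 6, the $M_i$ lie in $k$ different parts. Each of these parts contains a gate of the other circuit, and hence exactly one. The two circuits therefore have the same gates. ∎

## 6 Circuits with two multiplication gates

In this section we prove Theorem 3. Write
$$f=M_1+M_2=G\cdot(A_1+A_2),$$
where $G=\gcd(M_1,M_2)$, and assume that $f\ne0$. Let $h$ be $f$ divided by all its linear factors over $\mathbb F$. Then $h$ divides $A_1+A_2$, and [KT90] provides an oracle for $h$.

We first find a list containing the factors of $M_1$. We then compute $f$ modulo a power of each listed form, and combine these residues. Two further results are needed.

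**Theorem 17** ([Sin22]; Proposition 1 of the arXiv version). *Suppose that every $\Sigma\Pi\Sigma(2)$ circuit of degree $d$ for $f$ has rank at least $5$. Then $h$ vanishes modulo at most $3d^7$ two-dimensional spaces of linear forms over $\mathbb F$. These spaces can be listed in time $\mathrm{poly}(n,d,\log|\mathbb F|)$, with probability $1-o(1)$.*

**Theorem 18** (see [Wan97, Section 5]). *Let $v\in\mathbb F_q[T]$ with $v(0)\ne0$. The number of monic irreducible polynomials of degree $D$ that are congruent to $v$ modulo $T^\nu$ differs from $q^{D-\nu+1}/(D(q-1))$ by at most $(\nu+1)q^{D/2}$.*

Take $\nu=2d+1$ and $D=4\nu$. A random monic polynomial of degree $D$ in such a residue class is then irreducible with probability at least $1/(2D)$. So we can efficiently replace any power series over $\mathbb F$ with nonzero constant term by a polynomial that agrees with it modulo $T^\nu$ and has all its roots in $\mathbb F'$, the extension of degree $D$.

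### 6.1 Step 1: A list of linear forms

Suppose first that $h$ depends on exactly $j\le4$ linear forms over $\mathbb F$. In random coordinates $(x,y)$, with $j$ variables in $x$, we then have $h(x,y)=h(x+\Lambda y,0)$ for some $\Lambda$.

The $i$-th column of $\Lambda$ is a vector $a$ for which $h(x,se_i)=h(x+sa,0)$ identically in $x$ and $s$. It is the only such vector. Indeed, the directions along which $h(x,0)$ is invariant form a Galois-stable subspace, which is zero by the minimality of $j$.

For each $j\le4$, we solve these small formulas, interpolate $h(x,0)$, and test the result. If a test succeeds, expanding $h$ in the $j$ forms gives a circuit for $f$ with at most $(d+1)^4$ gates, and we are done.

Otherwise Theorem 17 applies. For each listed space $W$, complete a basis of $W$ to a coordinate system. Let $h_W$ be $h$ with the added coordinates set to zero, so that $h\ne h_W$. Let $S$ consist of the following forms, up to scalars:

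- the linear factors of $f$;
- the linear factors of each $h-h_W$;
- the forms that span an intersection of two distinct listed spaces.

**Lemma 19.** *The list $S$ has size $d^{O(1)}$ and contains every factor of $M_1$.*

*Proof.* The size bound is clear, and the factors of $G$ divide $f$. Let $\ell$ divide $A_1$. Modulo $\ell$, the form $h$ divides $A_2\not\equiv0$, so it is a nonconstant product of linear forms. Each of these, together with $\ell$, spans a listed space.

If two distinct spaces arise, then $\ell$ spans their intersection. Otherwise $h\equiv cm^e$ modulo $\ell$, for some linear form $m$. Then $\ell$ divides $h-h_W$ for $W=\mathrm{span}(\ell,m)$. ∎

### 6.2 Step 2: Residues

In random coordinates $(x_1,x')$, scale each $\ell\in S$ so that $\ell=x_1-p_\ell(x')$. Expand $f(p_\ell+\varepsilon,x')$ in powers of $\varepsilon$, and let $\varepsilon^e$ be the lowest power that occurs.

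If its coefficient is not a product of linear forms over $\mathbb F$, put $a_\ell=e$ and $\Phi_\ell=0$. Otherwise write the coefficient as $c\prod_jm_j^{b_j}$, with the $m_j$ pairwise non-proportional. Let $a_\ell\le d$ be the largest integer for which there are polynomials $v_j\in1+T\,\mathbb F[T]$ satisfying
$$f(p_\ell+\varepsilon,x')\equiv\Phi_\ell:=c\,\varepsilon^e\prod_jm_j^{b_j}\,v_j(\varepsilon/m_j)\pmod{\varepsilon^{a_\ell}}. \tag{3}$$

**Lemma 20.** *We can compute $a_\ell$ and $\Phi_\ell$ in randomized polynomial time. Moreover, $a_\ell$ is at least the multiplicity of $\ell$ in $M_1$.*

*Proof.* Suppose that the coefficients of the $v_j$ below degree $i$ are known. Let $\gamma_j$ be the coefficient of $T^i$ in $v_j$. Comparing the coefficients of $\varepsilon^{e+i}$ in (3) prescribes $\sum_j\gamma_jm_j^{-i}$ as a rational function that we can evaluate.

The functions $m_j^{-i}$ have distinct poles, so they are linearly independent. Evaluations at random points therefore give the only possible $\gamma_j$, and a further evaluation tests them. We continue until a test fails or the precision reaches $d$.

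Let $a$ be the multiplicity of $\ell$ in $M_1$. If $a\le e$ there is nothing to prove. If $a>e$, then $\ell$ has multiplicity exactly $e$ in $M_2$, and $f\equiv M_2$ modulo $\ell^a$. Grouping the other factors of $M_2$ by their images modulo $\ell$ gives (3) with precision $a$. ∎

### 6.3 Step 3: Completing the proof of Theorem 3

By Lemmas 19 and 20, $\sum_\ell a_\ell\ge d$. Decrease the $a_\ell$ until their sum is $d$, and put $\Pi=\prod_\ell\ell^{a_\ell}$. Let $\kappa$ be the coefficient of $x_1^d$ in $f$. The partial fraction expansion of $f/\Pi$ in $x_1$ gives
$$f=\kappa\Pi+\sum_{\ell\in S}\ \sum_{i<a_\ell}\frac{\Pi}{\ell^{\,a_\ell-i}}\cdot[\varepsilon^i]\,\frac{\Phi_\ell}{\prod_{\ell'\ne\ell}(\varepsilon+p_\ell-p_{\ell'})^{a_{\ell'}}}. \tag{4}$$

By Theorem 18, we may take every $v_j$ to have degree $D$ and all its roots in $\mathbb F'$, without affecting (3). The last fraction in (4) is then a quotient of two products of $O(d^2)$ linear forms. The forms in its denominator are defined over $\mathbb F$.

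We remove the divisions by Strassen's method [Str73]. Translate $x$ by a random vector, so that every denominator has a nonzero constant term. Replace each inverse $1/(c+\mu)$, where $\mu$ is a linear form in $(\varepsilon,x)$, by a polynomial in $\mu$ that agrees with it modulo $\mu^\nu$ and has all its roots in $\mathbb F'$.

Each fraction becomes a product of $O(d^3)$ affine functions. Its power series changes only in total degree at least $\nu=2d+1$. Since $i<d$, the right side of (4) changes only in degrees above $d$ in $x$.

Extracting $[\varepsilon^i]$ is a linear combination of $d^{O(1)}$ substitutions for $\varepsilon$. Discarding the terms of degree above $d$ is a linear combination of $d^{O(1)}$ scalings of $x$. Both operations preserve depth 3. Undoing the changes of coordinates gives a depth-3 circuit for $f$ over $\mathbb F'$, with $d^{O(1)}$ gates of degree $O(d^3)$. ∎

## References

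[ASSS16] M. Agrawal, C. Saha, R. Saptharishi, and N. Saxena. Jacobian hits circuits: Hitting sets, lower bounds for depth-$D$ occur-$k$ formulas and depth-3 transcendence degree-$k$ circuits. *SIAM J. Comput.*, 45(4), 2016.

[BMS13] M. Beecken, J. Mittmann, and N. Saxena. Algebraic independence and blackbox identity testing. *Inf. Comput.*, 222, 2013.

[BSV21] V. Bhargava, S. Saraf, and I. Volkovich. Reconstruction algorithms for low-rank tensors and depth-3 multilinear circuits. In *STOC*, 2021.

[FGM90] N. Fitchas, A. Galligo, and J. Morgenstern. Precise sequential and parallel complexity bounds for quantifier elimination over algebraically closed fields. *J. Pure Appl. Algebra*, 67, 1990.

[FGOV25] C. Flavi, F. Gesmundo, A. Oneto, and E. Ventura. Polynomials of small slice rank and strength. arXiv:2509.12322, 2025.

[Hei83] J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. *Theoret. Comput. Sci.*, 24, 1983.

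[KS07] N. Kayal and N. Saxena. Polynomial identity testing for depth 3 circuits. *Comput. Complexity*, 16(2), 2007.

[KS09] Z. Karnin and A. Shpilka. Reconstruction of generalized depth-3 arithmetic circuits with bounded top fan-in. In *CCC*, 2009.

[KS19] N. Kayal and C. Saha. Reconstruction of non-degenerate homogeneous depth three circuits. In *STOC*, 2019.

[KT90] E. Kaltofen and B. Trager. Computing with polynomials given by black boxes for their evaluations. *J. Symbolic Comput.*, 9(3), 1990.

[PSV24] S. Peleg, A. Shpilka, and B. L. Volk. Tensor reconstruction beyond constant rank. In *ITCS*, 2024.

[Shp09] A. Shpilka. Interpolation of depth-3 arithmetic circuits with two multiplication gates. *SIAM J. Comput.*, 38(6), 2009.

[Sin16] G. Sinha. Reconstruction of real depth-3 circuits with top fan-in 2. In *CCC*, 2016.

[Sin22] G. Sinha. Efficient reconstruction of depth three arithmetic circuits with top fan-in two. In *ITCS*, 2022. arXiv:2103.07445.

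[SS13] N. Saxena and C. Seshadhri. From Sylvester–Gallai configurations to rank bounds: Improved blackbox identity test for depth-3 circuits. *J. ACM*, 60(5), 2013. Numbering follows arXiv:1002.0145.

[SS25] S. Saraf and D. Shringi. Reconstruction of depth 3 arithmetic circuits with top fan-in 3. In *CCC*, 2025.

[SSV25] S. Saraf, D. Shringi, and N. Varadarajan. Reconstruction of depth-3 arithmetic circuits with constant top fan-in. ECCC TR25-222, 2025.

[Str73] V. Strassen. Vermeidung von Divisionen. *J. Reine Angew. Math.*, 264, 1973.

[Wan97] D. Wan. Generators and irreducible polynomials over finite fields. *Math. Comp.*, 66(219), 1997.
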